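# HOW MANY INEQUALITIES ARE NEEDED TO SOLVE A CONCAVE-CONVEX GAME? SHARP ESTIMATES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A concave-convex game is equivalent to a continuum system of convex inequalities, one for each strategy. We study randomized methods that choose $k$ inequalities for each player adaptively, learn each of them completely, and have unlimited computing power. Let the mixed differences of the payoff be bounded by a nondecreasing modulus $\omega$ with $\omega(r)/r^2$ nonincreasing. On Euclidean balls of radius $R$ and dimension at least $2^{11}(k+1)^5$, the least worst-case duality gap for $k\ge2$ is $\omega(R/\sqrt k)$, up to absolute factors. For $L$-Lipschitz payoffs on the nonnegative parts of these balls it is of order $LR/\sqrt k$, so the best iterate of Patsko's Fejér process is optimal in order. On whole balls this Lipschitz estimate holds for methods that solve one-player optimization problems exactly. For payoffs with $\nu$-Hölder gradient, on suitable polytopes of high dimension, gradients and proximal best responses cannot improve the rate $k^{-(1+\nu)/2}$.

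**Keywords:** Convex inequalities, Fejér processes, concave-convex games, lower complexity bounds.

## 1. INTRODUCTION

The relaxation method of Agmon [1] and Motzkin and Schoenberg [8] solves a system of inequalities by inspecting them one at a time. Eremin's theory of Fejér maps [4] grew out of this method. Patsko [14] developed it for infinite systems and applied it to games; a later scheme of Fejér type for concave games is given in [3].

Let $M$ and $N$ be convex compact sets in Euclidean spaces. Let $F(x,y)$ be continuous on $M\times N$, concave in $x$ and convex in $y$. The strategies $x,y$ are optimal, and $t$ is the value of the game, exactly when

$$F(x,v)\ge t\quad\forall v\in N;\qquad F(w,y)\le t\quad\forall w\in M. \tag{1.1}$$

The error of a pair $(x,y)$ is its duality gap

$$g(x,y)=\max_{w\in M}F(w,y)-\min_{v\in N}F(x,v). \tag{1.2}$$

The process in [14] takes the most violated inequality of each subsystem and uses only its linearization. For $L$-Lipschitz payoffs on sets of radius $R$, this gives a gap of order $LR/\sqrt k$ in $k$ steps. Can one do better by choosing the inequalities differently, keeping all of them, and using each one in full?

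There are reasons to expect a gain.

- Two inequalities of (1.1), those indexed by optimal strategies, certify a solution.
- The classical lower estimate $LR/\sqrt k$ of Nemirovski and Yudin [11] concerns local information. The games $f(y)-f(x)$ obtained from its examples are solved by one best response of each player.
- If nonsmooth terms are coupled bilinearly, exact one-player subproblems give the rate $1/k$ [2].
- For a sum of a fixed number of Lipschitz convex functions, proximal access to the summands reduces the complexity from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, up to logarithms [19].

The closest lower estimates for Euclidean games known to us rest on bilinear couplings [13, 21], and so cannot go beyond the order $1/k$. Matrix games with related oracles are studied in [6, 7].

We show that the answer is governed by one quantity, the modulus $\omega$ of the mixed differences of $F$. On balls of high dimension, the best error obtainable from $k$ complete inequalities for each player is

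$$\asymp\ \omega(R/\sqrt k) \tag{1.3}$$

(Theorems 3.2 and 5.1). In particular, the expected gain does not exist for Lipschitz games. We prove this for complete inequalities on nonnegative parts of balls (Theorem 5.1), and for exact one-player optimization on whole balls (Theorem 6.1).

Theorem 7.1 shows that the rate $k^{-(1+\nu)/2}$ for $\nu$-Hölder gradients [10, 18] is optimal over general convex sets of high dimension, even with proximal best responses. The earlier matching lower estimates known to us concern $\nu=0$ and $\nu=1$.

The main contribution is the lower estimates. They use a continuous form of the game in which the larger number wins, a game also used in [20] against one particular algorithm. Increasing offsets and hidden random coordinates come from Nemirovski [9]. The new element is the payoff of Section 4, a signed area. It is concave-convex, yet the entire inequality indexed by an uninformed strategy discloses only one more hidden coordinate. The upper estimates adapt known methods.

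## 2. MAIN CONCEPTS AND PROPERTIES

The norm $\|\cdot\|$ is Euclidean. We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$, coordinatewise for vectors. A payoff is called $L$-Lipschitz if it is $L$-Lipschitz in each variable separately.

**Definition 2.1.** Put

$$\square F(x,x';y,y')=F(x,y)-F(x',y)-F(x,y')+F(x',y').$$

The *modulus of coupling* $\omega_F(r)$ is the supremum of $|\square F|$ over $\|x-x'\|\le r$, $\|y-y'\|\le r$.

Terms that depend on one player only do not affect $\omega_F$. An $L$-Lipschitz payoff has $\omega_F(r)\le2Lr$. If $\nabla F$ is $\nu$-Hölder with constant $H$, then $\omega_F(r)\le Hr^{1+\nu}$.

Divide the segments $[x,x']$ and $[y,y']$ into pieces of length at most $\rho$. Mixed differences are additive over the pieces, and $(1+\alpha)(1+\beta)\le2+\alpha^2+\beta^2$. Hence

$$|\square F|\le\omega_F(\rho)\Big(2+\frac{\|x-x'\|^2+\|y-y'\|^2}{\rho^2}\Big),\qquad\rho>0. \tag{2.1}$$

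**Definition 2.2.** A function $\omega:(0,\infty)\to(0,\infty)$ is *admissible* if $\omega(r)$ is nondecreasing and $\omega(r)/r^2$ is nonincreasing.

This restriction loses only a constant. If $\omega_F\not\equiv0$, then $\omega(r)=\sup_{s\ge1}s^{-2}\omega_F(sr)$ is admissible, and $\omega_F\le\omega\le4\omega_F$ by (2.1).

**Definition 2.3.** In round $j$ a method names a pair $(x_j,y_j)\in M\times N$. We distinguish three kinds of rounds.

1. In a *complete round* the method receives the entire functions $F(\cdot,y_j)$ on $M$ and $F(x_j,\cdot)$ on $N$, that is, one inequality from each subsystem of (1.1).

2. In a *response round* it receives $F(x_j,y_j)$ and the partial super- and subdifferential at this point. It also specifies upper semicontinuous functions $\Theta_1,\Theta_2$ with values in $\mathbf R\cup\{-\infty\}$, nondecreasing in their last $j$ arguments. It receives the lexicographically least maximizers of
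$$\Theta_1\big(x,F(x,y_1),\dots,F(x,y_j)\big)\ \text{ on } M,\qquad \Theta_2\big(y,-F(x_1,y),\dots,-F(x_j,y)\big)\ \text{ on } N.$$

3. A *proximal round* is a response round whose objectives are $F(x,y_j)-r_1(x)$ and $-F(x_j,y)-r_2(y)$. Here $r_1,r_2$ are proper closed convex functions on $M,N$, chosen by the method.

Each kind can be simulated by the preceding one. Response rounds include best responses, regularized responses to the whole history, and the solution of any subsystem of inequalities named so far for a given $t$.

A method knows $M$, $N$ and the class of payoffs, and may be adaptive and randomized. After $k$ rounds it outputs any pair in $M\times N$. Its *error* on a game is the expected gap of this pair.

## 3. UPPER ESTIMATES

We first record the rate of the process from [14, Section 6]. Divide the payoff by $L$, so that it is 1-Lipschitz. At the point $[x,y,t]$ choose best responses $v$ to $x$ and $w$ to $y$. Choose a supergradient $h_1$ of $F(\cdot,v)$ at $x$ and a subgradient $h_2$ of $F(w,\cdot)$ at $y$, both of norm at most 1. For $\lambda\in(0,2)$ put

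$$d_1=(t-F(x,v))^+,\qquad d_2=(F(w,y)-t)^+,\qquad \alpha_i=\frac{\lambda d_i}{1+\|h_i\|^2}.$$

The next point is

$$\big[\mathbf{Pr}_M(x+\alpha_1h_1),\ \mathbf{Pr}_N(y-\alpha_2h_2),\ t+(\alpha_2-\alpha_1)/2\big]. \tag{3.1}$$

One step costs a bounded number of proximal rounds.

**Theorem 3.1.** Let $M,N$ lie in balls of radius $R$, let $F$ be 1-Lipschitz, and let $t_0=F(x_0,y_0)$. Then the process (3.1) satisfies

$$\min_{0\le i<k}g(x_i,y_i)\le\frac{8R}{\sqrt{\lambda(2-\lambda)k}}.$$

**Proof:** We use Polyak's argument [15]. Fix a solution $[x^*,y^*,t^*]$ and put

$$V=\|x-x^*\|^2+\|y-y^*\|^2+2(t-t^*)^2.$$

The shared variable must have weight two here. The last equality in the proof of [14, Theorem 6.1] overlooks this weight.

The step $[x,t]\mapsto[x+\alpha_1h_1,t-\alpha_1]$ is a relaxed projection onto a half-space containing $[x^*,t^*]$. It reduces the squared distance to this point by at least $\lambda(2-\lambda)d_1^2/2$. The same holds for the second player. Averaging the two values of $t$ and projecting onto $M,N$ does not increase the sum of the two squared distances.

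Since $g\le d_1+d_2$, we get

$$V_{i+1}\le V_i-\lambda(2-\lambda)\,g(x_i,y_i)^2/4.$$

Also $|t_0-t^*|\le2R$, so $V_0\le16R^2$. Summation finishes the proof.

To reach (1.3) we use the extraproximal method (see [5]). We combine it with the treatment of Hölder conditions in [12] and a step rule of the kind used in [17]. For $z=(x,y)$ and $w=(u,v)$ in $Z=M\times N$, put

$$\Psi(z,w)=F(u,y)-F(x,v).$$

This function is antisymmetric and convex in $z$, and $g(z)=\max_w\Psi(z,w)$. Let $D>0$ bound the diameter of $Z$. Take any $z_0\in Z$ and $\gamma_0=0$, and define

$$\begin{aligned}
w_i&\in\operatorname*{Argmin}_{w\in Z}\Big\{\Psi(w,z_i)+\tfrac{\gamma_i}2\|w-z_i\|^2\Big\},\\
z_{i+1}&\in\operatorname*{Argmin}_{z\in Z}\Big\{\Psi(z,w_i)+\tfrac{\gamma_i}2\|z-z_i\|^2\Big\},\\
\gamma_{i+1}&=\gamma_i+D^{-2}\big(e_i-\gamma_is_i/2\big)^+,
\end{aligned} \tag{3.2}$$

where

$$e_i=\Psi(z_i,w_i)+\Psi(w_i,z_{i+1})+\Psi(z_{i+1},z_i),\qquad s_i=\|z_i-w_i\|^2+\|w_i-z_{i+1}\|^2.$$

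Both minimizations split between the players. One step costs two complete rounds, or at most eight proximal rounds. The process does not use $\omega_F$.

**Theorem 3.2.** For every game and every $k\ge1$, the mean $\bar w_k$ of $w_0,\dots,w_{k-1}$ satisfies

$$g(\bar w_k)\le9\,\omega_F(D/\sqrt k).$$

**Proof:** Use the strong convexity of the first objective at the point $z_{i+1}$, and of the second at an arbitrary $\zeta\in Z$. Adding the two inequalities gives

$$\Psi(w_i,\zeta)\le\tfrac{\gamma_i}2\big(\|\zeta-z_i\|^2-\|\zeta-z_{i+1}\|^2\big)+e_i-\gamma_is_i/2.$$

The sequence $\gamma_i$ is nondecreasing. Summation and convexity therefore yield

$$k\,g(\bar w_k)\le\tfrac32\gamma_kD^2. \tag{3.3}$$

Write $z_i=(x,y)$, $w_i=(u,v)$, $z_{i+1}=(x',y')$. Then

$$e_i=\square F(u,x';y,v)+\square F(x,u;y',v).$$

Put $\rho=D/\sqrt k$, $\eta=\omega_F(\rho)$ and $\Lambda=2\eta/\rho^2$. By (2.1), $e_i\le4\eta+\Lambda s_i/2$. Since $s_i\le2D^2$, it follows that

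$$\gamma_{i+1}\le\max\{\gamma_i,\Lambda\}+4\eta/D^2.$$

Hence $\gamma_k\le\Lambda+4k\eta/D^2=6k\eta/D^2$. Substitution in (3.3) proves the theorem.

## 4. THE BASIC GAME OF SIGNED AREA

Fix an integer $K\ge1$ and put $\delta=1/(8K)$. Let $P$ be the convex set of sequences

$$1=p_0\ge p_1\ge\dots\ge p_K\ge0.$$

For $p,q\in P$ and $1\le j\le K$ define

$$A_j(p,q)=\sum_{l=1}^{j}(p_lq_{l-1}-p_{l-1}q_l)+\psi(p_j,q_j),\qquad \psi(\alpha,\beta)=(\beta-\alpha)\min\{\alpha,\beta\}. \tag{4.1}$$

Up to orientation, this is twice the signed area between the diagonal and the path through the points $(p_l,q_l)$, $l\le j$. The path is closed by lowering its larger coordinate to the smaller one. The closing term $\psi$ is what makes Lemma 4.4 exact.

**Lemma 4.1.** We have $A_K(q,p)=-A_K(p,q)$. For fixed $q\in P$, the function $A_K(\cdot,q)$ is concave and nondecreasing on $P$, and it is 2-Lipschitz in the maximum norm.

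**Proof:** Antisymmetry is evident. The function $\psi$ is continuously differentiable, with $\partial_\alpha\psi=\beta-2\min\{\alpha,\beta\}$. Thus

$$\frac{\partial A_K}{\partial p_l}=q_{l-1}-q_{l+1}\quad(1\le l<K),\qquad \frac{\partial A_K}{\partial p_K}=q_{K-1}+q_K-2\min\{p_K,q_K\}.$$

These derivatives are nonnegative, and their sum is $q_0+q_1-2\min\{p_K,q_K\}\le2$. Only the last depends on $p$, and it is a nonincreasing function of $p_K$. The lemma follows.

Let $U=\{a\in\mathbf R^K: a_l+l\delta\ge0\ \forall l\}$. For $a\in U$ define $p(a)\in P$ by

$$p_l(a)=\min\{1,\ a_1+\delta,\ \dots,\ a_l+l\delta\}.$$

Put

$$G_j(a,b)=A_j(p(a),p(b)),\qquad G=G_K.$$

The function $G_j$ depends only on the first $j$ coordinates of $a$ and $b$. Denote by $\mathbf 1$ the vector of ones.

**Lemma 4.2.** The function $G$ is antisymmetric on $U\times U$. In its first argument it is concave, nondecreasing, and 2-Lipschitz in the maximum norm. Moreover,

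$$G(\mathbf 1,b)=(1-p_K(b))^2. \tag{4.2}$$

**Proof:** Each $p_l$ is concave, nondecreasing and 1-Lipschitz in the maximum norm, so Lemma 4.1 gives the first assertions. For $q=p(b)$, formula (4.1) gives $G(\mathbf 1,b)=1-q_K+q_K(q_K-1)$, which is (4.2).

**Lemma 4.3.** $|\square G(a,a';b,b')|\le4\min\{1,\ \|a-a'\|\,\|b-b'\|\}$.

**Proof:** The bound 4 follows from Lemma 4.1, since $P$ has diameter 1 in the maximum norm.

For the second bound, let $i(l)\in\{0,\dots,l\}$ be the least index attaining the minimum that defines $p_l(a)$. Index 0 stands for the constant 1. Divide $[a,a']$ into finitely many segments inside which all $i(l)$ are constant, and divide $[b,b']$ in the same way. By additivity it suffices to treat one pair of these segments.

Let $\Delta$ denote the increment along a segment, and set $\Delta a_0=0$. Then $\Delta p_l=\Delta a_{i(l)}$. Since $i(l)$ is nondecreasing, it takes each value on an interval of indices. The same holds for $q=p(b)$.

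The derivative $\partial_\alpha\psi$ is 1-Lipschitz in $\beta$. Hence $\square\psi=\kappa\,\Delta p_K\Delta q_K$ for some $|\kappa|\le1$, and

$$\square G=\sum_{l,l'=1}^KC_{ll'}\,\Delta p_l\,\Delta q_{l'}.$$

Here $C_{l,l-1}=1$, $C_{l,l+1}=-1$, $C_{KK}=\kappa$, and all other entries vanish. By telescoping, any sum of consecutive rows of $C$ has $\ell_1$-norm at most 4. The same is true of columns.

Collect the terms with the same $\Delta a_i$ and $\Delta b_{i'}$. This gives $\square G=(\Delta a,\tilde C\Delta b)$, where all absolute row and column sums of $\tilde C$ are at most 4. The spectral norm of $\tilde C$ is therefore at most 4.

**Lemma 4.4.** Let $a,b\in U$ and $\mu=\min\{p_j(a),p_j(b)\}$. If $a_l+l\delta\ge\mu$ and $b_l+l\delta\ge\mu$ for all $l>j$, then $G(a,b)=G_j(a,b)$. In particular,

$$a,b\ge0,\quad\min\{a_j,b_j\}\le\delta\quad\Longrightarrow\quad G(a,b)=G_j(a,b). \tag{4.3}$$

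**Proof:** Write $p=p(a)$ and $q=p(b)$. By antisymmetry assume $q_j=\mu$. Then $q_l=\mu\le p_l$ for all $l\ge j$. The terms of $A_K$ with $l>j$, together with the closing term, add up to

$$\mu(p_K-p_j)+\mu(\mu-p_K)=\mu(\mu-p_j)=\psi(p_j,q_j).$$

This proves the first assertion. In (4.3) we have $\mu\le(j+1)\delta$, so that assertion applies.

## 5. LOWER ESTIMATE FOR COMPLETE INEQUALITIES

Let $B$ be the ball of radius $R$ centered at the origin of $\mathbf R^n$, and let $B_+=\{x\in B:x\ge0\}$.

**Theorem 5.1.** Let $k\ge1$ and $n\ge2^{11}(k+1)^5$. Consider any randomized method with $k$ complete rounds.

1) If $M=N=B$ and $\omega$ is admissible, there is a game with $\omega_F\le\omega$ on which the error is at least
$$\frac18\,\omega\Big(\frac R{\sqrt{k+1}}\Big).$$

2) If $M=N=B_+$ and $L>0$, there is an $L$-Lipschitz game on which the error is at least
$$\frac{LR}{4\sqrt{k+1}}.$$

We prepare the proof with a lemma. Put $K=k+1$ and $m=2^{11}K^4$, and assume for now that $R=\sqrt K$. Label $Km$ of the coordinates as $x_{l,i}$, where $1\le l\le K$ and $1\le i\le m$.

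Choose $\sigma=(\sigma_1,\dots,\sigma_K)$ uniformly in $\{1,\dots,m\}^K$, and set $a_l(x)=x_{l,\sigma_l}$. Let $x^\sigma\in B_+$ have ones in these $K$ positions and zeros elsewhere. Call $x$ *$j$-light* if $|a_l(x)|<\delta/2$ for all $l\ge j$.

**Lemma 5.1.** A point $x\in B$ determined by $\sigma_1,\dots,\sigma_{j-1}$ is $j$-light with probability at least $1-1/(8K)$.

**Proof:** Conditionally on $\sigma_1,\dots,\sigma_{j-1}$, the expectation of $\sum_{l\ge j}a_l(x)^2$ is at most $K/m$. Markov's inequality bounds the probability of failure by $4K/(m\delta^2)=1/(8K)$.

**Proof of Theorem 5.1:** For $1\le j\le K$ define

$$F_j(x,y)=G_j\big(a(x)^+,a(y)^+\big)-2\|x^-\|_1+2\|y^-\|_1,\qquad F=F_K.$$

*Properties of the game.* Fix $b\ge0$. For $a'\ge0$ we have $\|a-a'\|_1=\|a^-\|_1+\|a^+-a'\|_1$. Together with Lemma 4.2 this gives

$$G(a^+,b)-2\|a^-\|_1=\max_{a'\ge0}\{G(a',b)-2\|a-a'\|_1\}.$$

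The right side is concave in $a$, as a partial maximum of a jointly concave function. The other coordinates of $x$ enter $F$ only through the concave terms $-2(\cdot)^-$. Thus $F$ is concave in $x$, and by antisymmetry it is convex in $y$. By Lemma 4.3,

$$\omega_F(r)\le4\min\{1,r^2\}. \tag{5.1}$$

On $B_+\times B_+$ the penalty terms vanish, and $F$ is 2-Lipschitz.

If $y$ is $K$-light, then $p_K(a(y)^+)\le(K+1)\delta\le1/4$. By (4.2), $F(x^\sigma,y)\ge9/16$. Symmetrically, $F(x,x^\sigma)\le-9/16$ for $K$-light $x$. Hence

$$x,y\ \text{ are $K$-light}\quad\Longrightarrow\quad g(x,y)\ge1. \tag{5.2}$$

*The information obtained.* Fix the random choices of the method. Consider a *model run*, in which round $j$ is answered using $F_j$ in place of $F$. If the method is undefined on some resulting history, extend it arbitrarily. Denote the output by $(x_K,y_K)$.

The function $F_j$ depends only on $\sigma_1,\dots,\sigma_j$. So in the model run $(x_j,y_j)$ is determined by $\sigma_1,\dots,\sigma_{j-1}$. By Lemma 5.1, with probability at least $1/2$ the points $x_j,y_j$ are $j$-light for every $j\le K$.

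On this event (4.3) gives

$$F(\cdot,y_j)=F_j(\cdot,y_j),\qquad F(x_j,\cdot)=F_j(x_j,\cdot)$$

as functions on the whole strategy sets. By induction on $j$, the actual run coincides with the model run. Its gap is then at least 1 by (5.2).

The gap is always nonnegative, so its mean over $\sigma$ is at least $1/2$. Averaging also over the random choices of the method, we find a fixed $\sigma$ for which the error is at least $1/2$.

*Scaling.* For general $R$ put $\rho=R/\sqrt K$. In case 1) use the payoff $\frac14\omega(\rho)F(x/\rho,y/\rho)$. By (5.1) and admissibility, its modulus at $r$ is at most

$$\omega(\rho)\min\{1,r^2/\rho^2\}\le\omega(r).$$

In case 2) use $\frac12L\rho\,F(x/\rho,y/\rho)$, which is $L$-Lipschitz on $B_+\times B_+$. The stated bounds follow.

**Corollary 5.1.** Let $k\ge2$, $n\ge2^{11}(k+1)^5$, and let $\omega$ be admissible. For games on $B\times B$ with $\omega_F\le\omega$, the least worst-case error of methods with $k$ complete rounds lies between

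$$\tfrac1{16}\,\omega(R/\sqrt k)\qquad\text{and}\qquad216\,\omega(R/\sqrt k).$$

**Proof:** For the lower bound, use Theorem 5.1 and $\omega(R/\sqrt{k+1})\ge\frac12\omega(R/\sqrt k)$. For the upper bound, make $\lfloor k/2\rfloor\ge k/3$ steps of (3.2) with $D=2\sqrt2R$, and use $\omega(\sqrt{24}\,r)\le24\,\omega(r)$.

Likewise, Theorems 3.1 and 5.1 show that for fixed $\lambda$ the best iterate of (3.1) has the optimal order of error on $B_+\times B_+$ in these dimensions.

For smooth games, two learning players can have a total regret much smaller than $\sqrt k$ [16]. This fails for Lipschitz games, even with complete feedback.

**Corollary 5.2.** Let $n\ge2^{11}(k+1)^5$. Suppose two players make $k$ moves in $B_+$ by any rules, possibly coordinated, and observe their entire payoff functions after each move. For some $L$-Lipschitz concave-convex game,

$$\mathbf E\Big[\max_{w\in B_+}\sum_{j=1}^kF(w,y_j)-\min_{v\in B_+}\sum_{j=1}^kF(x_j,v)\Big]\ge\frac{LRk}{4\sqrt{k+1}}.$$

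**Proof:** The bracket, which is the sum of the two regrets, is at least $k$ times the gap of the mean strategies. Apply Theorem 5.1 to the method that outputs these means.

**Remark.** Theorem 5.1 remains true if $Q$ pairs may be named in each round and $n\ge2^{11}Q(k+1)^5$. One only multiplies $m$ by $Q$. Some requirement of large dimension is necessary, since cutting-plane methods converge linearly on Lipschitz games of fixed dimension.

## 6. CASE OF LIPSCHITZ GAMES ON WHOLE BALLS

The penalty $\|x^-\|_1$ has a large Lipschitz constant. For response rounds it can be replaced by a penalty on the hidden coordinates alone.

**Theorem 6.1.** Let $k\ge1$, $n\ge2^{11}(k+1)^5$, $L>0$ and $M=N=B$. For every randomized method with $k$ response rounds there is an $L$-Lipschitz game on which its error is at least $LR/(4\sqrt{k+1})$.

Keep the notation of Section 5. For $a,b\in\mathbf R^K$ put

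$$s_j(a)=\max\{0,\ -a_1-\delta,\ \dots,\ -a_j-j\delta\},$$

$$\hat G_j(a,b)=G_j\big(a+s_j(a)\mathbf 1,\ b+s_j(b)\mathbf 1\big)-2s_j(a)+2s_j(b).$$

Since $G_j$ uses only the first $j$ coordinates, this is well defined. Write $s=s_K$ and $\hat G=\hat G_K$.

**Lemma 6.1.** The function $\hat G$ is antisymmetric. In its first argument it is concave, nondecreasing, and 2-Lipschitz in the maximum norm. The same holds for each $\hat G_j$.

**Proof:** Antisymmetry is evident. Put $\hat b=b+s(b)\mathbf 1$. By Lemma 4.2, $G(a+\tau\mathbf 1,\hat b)-2\tau$ is nonincreasing for $\tau\ge s(a)$. Hence

$$\hat G(a,b)=2s(b)+\max\{G(a+\tau\mathbf 1,\hat b)-2\tau:\ \tau\ge0,\ a+\tau\mathbf 1\in U\}.$$

Concavity and monotonicity follow from this formula. If $\|a'-a\|_\infty\le\eta$, replacing $\tau$ by $\tau+\eta$ shows that $\hat G(a',b)\ge\hat G(a,b)-2\eta$. The argument for $\hat G_j$ is identical.

**Lemma 6.2.** Let $|b_l|<\delta/2$ for all $l\ge j$. Then $\hat G(a,b)\le\hat G_j(a,b)$ for every $a$. Equality holds if $a_l>-\delta/2$ for all $l>j$.

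**Proof:** Suppose first that the last condition holds. Then $s(a)=s_j(a)$ and $s(b)=s_j(b)$.

If $s(b)=0$, then $p_j(b)<(j+\frac12)\delta$. If $s(b)>0$, then $p_j(b+s(b)\mathbf 1)=0$. For $l>j$, both $a_l+s(a)+l\delta$ and $b_l+s(b)+l\delta$ exceed $(j+\frac12)\delta$. So Lemma 4.4 gives equality.

For arbitrary $a$, replace $a_l$ by $a_l^+$ for $l>j$. This leaves $\hat G_j$ unchanged and does not decrease $\hat G$.

**Proof of Theorem 6.1:** Take $R=\sqrt K$, and put $F_j(x,y)=\hat G_j(a(x),a(y))$ and $F=F_K$. The game is concave-convex and 2-Lipschitz. For $K$-light $y$, the proof of Lemma 6.2 and formula (4.2) give $F(x^\sigma,y)\ge9/16$. So (5.2) remains true.

In the model run, answer round $j$ using $F_j$, and let $u_j,v_j$ be the two maximizers returned. They are determined by $\sigma_1,\dots,\sigma_j$. Apply Lemma 5.1 to fewer than $4K$ points. With probability at least $1/2$, all $x_j,y_j$ are $j$-light and all $u_j,v_j$ are $(j+1)$-light.

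On this event $F=F_j$ near $(x_j,y_j)$, so the local information in round $j$ is correct. The points $y_1,\dots,y_j$ are all $j$-light. By Lemma 6.2 and the monotonicity of $\Theta_1$, the actual objective of the first player is nowhere greater than the model objective, and the two agree at $u_j$.

The actual maximizers therefore form a subset of the model maximizers that contains $u_j$. Hence $u_j$ is also the lexicographically least actual maximizer. The same reasoning applies to $v_j$, so the two runs coincide.

Averaging and scaling as in Theorem 5.1 complete the proof.

**Remark.** We do not determine the rate of complete rounds for Lipschitz payoffs on whole balls. In that case the inequalities constructed here disclose $\sigma$ through their values at points with negative coordinates.

## 7. CASE OF PAYOFFS WITH HÖLDER GRADIENT

The preceding games are not differentiable. We now construct smooth ones, on polytopes whose dimension is exponential in $k\log k$.

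**Theorem 7.1.** There is an absolute constant $c_0>0$ with the following property. For every $k\ge1$ and $R>0$ there is a polytope $M$, contained in a ball of radius $R$, such that the following holds for all $\nu\in[0,1]$ and $H>0$. Every randomized method with $k$ proximal rounds, given also $\nabla F(x_j,y_j)$ in round $j$, has error at least

$$c_0HR^{1+\nu}k^{-(1+\nu)/2}$$

on some concave-convex game on $M\times M$ satisfying $\|\nabla F(z)-\nabla F(z')\|\le H\|z-z'\|^\nu$ there.

Theorem 3.2 gives the matching upper estimate.

**Proof:** We divide the argument into four items.

1) *The strategy set.* Put $K=2k+1$, and let $m$ be an integer chosen below. Index the coordinates by the words of lengths $1,\dots,K$ over $\{1,\dots,m\}$. For a word $\sigma$ of length $K$, let $x^\sigma$ be the indicator vector of its $K$ prefixes. Let $M$ be the convex hull of these vectors. It lies in the ball of radius $\sqrt K$.

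Choose $\sigma$ uniformly. Let $a_l=a_l(x)$ and $b_l=a_l(y)$ be the coordinates at its prefix of length $l$, and put $a_0=b_0=1$. On $M$ we have $1\ge a_1\ge\dots\ge a_K\ge0$. If $x\in M$ is determined by $\sigma_1,\dots,\sigma_{l-1}$, then $\mathbf E\,a_l(x)\le1/m$. Hence

$$\Pr\{a_l(x)\ge\zeta\}\le1/(\zeta m),\qquad\zeta>0. \tag{7.1}$$

2) *The payoff.* Fix a smooth function $\chi$ with $\chi(s)=s$ for $|s|\le1$ and $\chi(s)=0$ for $|s|\ge2$. Let $c\ge1$ bound $|\chi|$, $|\chi'|$ and $|\chi''|$. Put

$$\theta=\frac1{16c^2K},\qquad\mu=\frac1{8K},\qquad h(s)=\theta\chi(s/\theta),\qquad\varphi(s,t)=st-h(s)h(t).$$

Let $W$ be the even convex $C^1$ function that vanishes on $[-\theta,\theta]$, has $W''=2c^2$ for $\theta<|s|<2\theta$, and has $W''=0$ for $|s|>2\theta$. Then $|W'|\le2c^2\theta$. Define

$$F(x,y)=\sum_{l=1}^K\big[\varphi(a_l,b_{l-1})-\varphi(a_{l-1},b_l)+W(b_l)-W(a_l)\big]+\mu(\|y\|^2-\|x\|^2). \tag{7.2}$$

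Set $b_{K+1}=0$. Up to a term independent of $x$, the payoff equals

$$\sum_{l=1}^Kf_l(a_l)-\mu\|x\|^2,\qquad f_l(s)=\varphi(s,b_{l-1})-\varphi(s,b_{l+1})-W(s). \tag{7.3}$$

We have $|\varphi_{ss}|\le c^2$, and $\varphi_{ss}=0$ unless $\theta\le|s|\le2\theta$. So each $f_l$ is concave. By antisymmetry, $F$ is concave-convex.

Further, $|f_l'-(b_{l-1}-b_{l+1})|\le4c^2\theta$. The differences $b_{l-1}-b_{l+1}$ are nonnegative on $M$ and add up to at most 2. Therefore $\|\nabla_xF\|\le3$ on $M\times M$, and likewise $\|\nabla_yF\|\le3$.

Each coordinate occurs in a bounded number of terms of (7.2), all with uniformly bounded second derivatives. Thus, for an absolute constant $C$,

$$\|\nabla F(z)-\nabla F(z')\|\le C\min\{1,\|z-z'\|\}\qquad\text{on }M\times M. \tag{7.4}$$

Since $\varphi(1,t)=\varphi(t,1)=t$,

$$F(x^\sigma,y)\ge1-b_K-KW(1)-\mu K\ge\tfrac34-b_K.$$

Together with the symmetric bound, this shows that $g(x,y)\ge1$ whenever $a_K,b_K<\theta$.

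3) *The model run.* In round $i$ put $j=2i-1$. Give the value and gradient of (7.2) with the sum cut off at $l=j$.

For the first player, return the maximizer $u$ on $M$ of

$$\sum_{l\le j}f_l(a_l(x))-\mu\|x\|^2-r_1(x).$$

Let $u'$ be the maximizer of the same expression with $b_{j+1}$ replaced by 0. Define $v,v'$ symmetrically for the second player.

The answers in round $i$ are determined by $\sigma_1,\dots,\sigma_{2i}$. So the pair named in this round is determined by $\sigma_1,\dots,\sigma_{j-1}$, and $u',v'$ are determined by $\sigma_1,\dots,\sigma_j$. The output is determined by $\sigma_1,\dots,\sigma_{K-1}$.

Put $\zeta=\mu\theta/(2c)$ and $m=\lceil4K/\zeta\rceil$. By (7.1), with probability at least $1/2$ all of the following $2K$ numbers are less than $\zeta$:

- $a_j(x_i)$, $a_j(y_i)$, $a_{j+1}(u')$ and $a_{j+1}(v')$, in each round $i$;
- the values of $a_K$ at the two output strategies.

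4) *Comparison with the actual run.* Assume this event. Near $(x_i,y_i)$ all terms of (7.2) with $l>j$ vanish. So the value and gradient are correct.

The objectives defining $u$ and $u'$ are both strongly concave with modulus $2\mu$. Since $b_{j+1}\le b_j<\zeta<\theta$, they differ by $b_{j+1}(a_j-h(a_j))$, which is $2c\zeta$-Lipschitz in $x$. Consequently

$$\|u-u'\|\le c\zeta/\mu=\theta/2.$$

It follows that $a_l(u)\le a_{j+1}(u)<\theta$ for every $l>j$.

For $l>j$, both $b_{l-1}$ and $b_{l+1}$ lie in $[0,\theta)$. The concave function $f_l$ then vanishes on $[-\theta,\theta]$, and so is nonpositive everywhere. Restoring the terms $l>j$ of (7.3) therefore does not increase the objective anywhere and does not change it at $u$. Hence $u$ is the unique actual maximizer. The same holds for $v$.

The two runs coincide, and their gap is at least 1. As before, some fixed $\sigma$ gives error at least $1/2$.

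Finally put $\rho=R/\sqrt K$. Replace $M$ by $\rho M$ and $F$ by $C^{-1}H\rho^{1+\nu}F(x/\rho,y/\rho)$. By (7.4) the new gradient is $\nu$-Hölder with constant $H$. The error is at least $H\rho^{1+\nu}/(2C)$, and $K\le3k$. The theorem is proved.
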